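\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\cals}{\mathcal S}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}
\newcommand{\z}{{\bf z}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\fo}{f_\rho}
\newcommand{\Tr}{\operatorname{Tr}}
\numberwithin{equation}{section}

\title{Adaptivity for Regularized Kernel Methods\\ under Heavy Tails and Outliers, at All Confidence Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

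\begin{document}
\maketitle

\begin{abstract}
M\"ucke showed that a single choice of the regularization parameter by Lepskii's principle is adaptive in all norms between $L^2(\nu)$ and the RKHS norm. Her rule depends on the confidence level, is analyzed under Bernstein noise, and loses a power of $\log\log n$. We give a rule that is told neither the confidence level $\eta$ nor the number $m$ of adversarially replaced observations. It satisfies an oracle inequality in all these norms, with no logarithmic factor, for noise that may have infinite variance. The quantities $m$ and $\eta$ only restrict the oracle to parameters whose effective dimension exceeds a multiple of $m+\log(1/\eta)$, and we show that no adaptive estimator avoids this restriction. If $m$ and $\eta$ are known, the rule is minimax optimal jointly in $n$, $m$ and $\eta$. We also answer M\"ucke's question on adaptivity in expectation, with a constant that is uniform over all smoothness and decay exponents.
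\end{abstract}

\section{Introduction and Motivation}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ with law $\rho$ and input marginal $\nu$, where
\[ Y_i=\fo(X_i)+\eps_i,\qquad \E[\eps_i\mid X_i]=0 . \]
The function $\fo$ belongs to a separable reproducing kernel Hilbert space (RKHS) $(\h,\|\cdot\|)$. Its kernel is measurable and normalized by $K(x,x)\le1$, so that $|f(x)|\le\|f\|$. We write $K_x=K(x,\cdot)$ and
\[ B=\E[K_X\otimes K_X],\qquad \NN(\lam)=\Tr[B(B+\lam)^{-1}], \]
and we denote the eigenvalues of $B$ by $\mu_1\ge\mu_2\ge\dots$. Errors are measured by $\|B^s\cdot\|$ for $s\in[0,\frac12]$. The case $s=0$ is the RKHS norm and $s=\frac12$ is the norm of $L^2(\nu)$.

The best parameter for a spectral regularization estimator $f_\z^\lam$ depends on the smoothness of $\fo$ and on the effective dimension $\NN$, both of which are unknown. Using Lepskii's principle \cite{Lep}, M\"ucke \cite{M} constructed one data-driven $\hat\lam$ such that, with probability at least $1-\eta$,
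\begin{equation}\label{eq:old}
\|B^s(f_\z^{\hat\lam}-\fo)\|\lesssim \log^{2(s+1)}\Big(\frac{\log n}{\eta}\Big)\min_{\lam\in[\lam_0,1]}\lam^s\Big(\A(\lam)+\frac1{\sqrt n}+\sigma\sqrt{\frac{\NN(\lam)\vee1}{n\lam}}+\frac M{n\lam}\Big).
\end{equation}
Here $\A$ bounds the approximation error and $n\lam_0=\NN(\lam_0)$. The rule depends on $\eta$ and on the constants in the Bernstein condition
\begin{equation}\label{eq:bern}
\E[|\eps|^l\mid X]\le\tfrac12\,l!\,\sigma^2M^{l-2},\qquad l=2,3,\dots
\end{equation}
Later work reduced or removed the factor $\log\log n$ \cite{BMM,Lin,NM}. It kept light tails, clean data and a multiplicative power of $\log(1/\eta)$.

We remove these three restrictions. The observed sample $\z=(x_i,y_i)_{i\le n}$ may be any \emph{$m$-corruption} of the clean one: it differs from it in at most $m$ pairs, chosen with full knowledge of the data. Throughout,
\[ u:=m+\log(1/\eta). \]
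For illustration, let $\mu_j\asymp j^{-b}$, let $\fo$ lie in the range of $B^r$, and assume only that the conditional variance of the noise is bounded. Our estimator, which knows none of $r,b,s,m,\eta$, satisfies
\begin{equation}\label{eq:intro}
\|B^s(\hat f-\fo)\|\lesssim n^{-\frac{b(r+s)}{2br+b+1}}+\sqrt{u/n}\;u^{b(1/2-s)}
\end{equation}
with probability at least $1-\eta$, whenever $u\le c\,n^{1/(b+1)}$. The first term is the minimax rate for clean data \cite{BM}. The second is incurred by every estimator that adapts to $r$ on clean data.

\medskip\noindent{\bf Contribution:}
\begin{enumerate}
\item An oracle inequality for all $s\in[0,\frac12]$, all $m$ and all $\eta$, for one estimator (Theorem \ref{th:main}). It covers all spectral filters and all uniformly integrable noise, and it uses no data splitting.
\item The exact price of not knowing $m$ and $\eta$ (Corollary \ref{cor:regular} and Theorem \ref{th:lower}). There is none in $L^2(\nu)$, and it can be a power of $n$ in every stronger norm. In those norms the tail index of the noise must be known.
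\item For clean data with finite variance, an oracle inequality for the unmodified estimators $f_\z^\lam$ (Theorem \ref{th:linear}).
\item A positive answer to the open question in \cite[Section 5]{M}, including the boundary $b\downarrow1$ (Corollary \ref{cor:uniform}).
\end{enumerate}

The idea is to let the estimator at level $\lam$ overwrite a number of responses proportional to the empirical effective dimension. This costs only a constant factor. It protects that level against a comparable number of outliers, with a failure probability exponentially small in the effective dimension. The balancing argument uses only the levels below the oracle parameter, and these are the best protected ones.

Section \ref{sec:dim} defines the estimators, and Section \ref{sec:bal} contains the rule and the main results. Examples and lower bounds follow in Section \ref{sec:ex}, and related work is discussed in Section \ref{sec:disc}. All proofs are in the Appendix.

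\section{Empirical Effective Dimension and Imputed Estimators}\label{sec:dim}

From the observed inputs we form
\[ B_\x=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad \NN_\x(\lam)=\Tr[B_\x(B_\x+\lam)^{-1}],\qquad \|f\|_\lam=\|(B_\x+\lam)^{1/2}f\|. \]
We also put $Q_\lam=\lam(B+\lam)^{-1}$ and $Q_{\x,\lam}=\lam(B_\x+\lam)^{-1}$. The first result extends the two-sided estimate of \cite[Section 2]{M} to corrupted inputs.

\begin{prop}\label{prop:design}
Let $\lam\in(0,1]$ and $D\ge\max(\NN(\lam),m,1)$, and assume $\Delta:=D/(n\lam)\le200^{-2}$. With probability at least $1-3e^{-D}$, every $m$-corruption satisfies
\begin{gather}
\tfrac23(B+\lam)\preceq B_\x+\lam\preceq\tfrac43(B+\lam),\qquad \tfrac38\NN(\lam)-1\le\NN_\x(\lam)\le3\NN(\lam)+2,\label{eq:design}\\
\|Q_{\x,\lam}^qf\|\le2\|Q_\lam^qf\|+5(1+q)\sqrt\Delta\,\|Q_\lam^{1/2}f\|\qquad\text{for all }q>0,\ f\in\h.\label{eq:bias}
\end{gather}
\end{prop}

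\begin{assumption}[noise]\label{ass:noise}
We are given a \emph{modulus} $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(\delta)$ is nondecreasing, $\omega(\delta)/\sqrt\delta$ is nonincreasing, and almost surely
\[ \E\Big[\min\Big\{\frac{|\eps|}{\omega(\delta)},\frac{\delta\eps^2}{\omega(\delta)^2}\Big\}\Bigm| X\Big]\le1\qquad\text{for all }\delta>0. \]
\end{assumption}

The main example is
\begin{equation}\label{eq:moment}
\E[|\eps|^p\mid X]\le\sigma^p\ \text{ for some }p\in(1,2],\qquad\omega(\delta)=\sigma\delta^\alpha,\qquad\alpha=1-1/p .
\end{equation}
The assumption then holds because $\min(t,\delta t^2)\le\delta^{p-1}t^p$. Condition \eqref{eq:bern} implies \eqref{eq:moment} with $p=2$. More generally, if the conditional laws of a nonzero noise are uniformly integrable, then
$\omega(\delta)=\inf_{T>0}\{\sqrt\delta\,T+\operatorname{ess\,sup}\E[|\eps|1_{|\eps|>T}\mid X]\}$
is a modulus with $\omega(0+)=0$.

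\begin{assumption}[filter]\label{ass:filter}
There are $q>0$ and $\gamma,\gamma_q\ge1$ such that, for $t\in[0,1]$ and $\lam\in(0,1]$,
\[ (t+\lam)|g_\lam(t)|\le\gamma,\qquad|1-tg_\lam(t)|\le\gamma_q\Big(\frac\lam{t+\lam}\Big)^{q+1/2}. \]
\end{assumption}

This is the usual class of filters with qualification $q+\frac12$. Tikhonov regularization has $q=\frac12$. Landweber iteration and spectral cut-off admit every $q$, the latter with $\gamma=2$ and $\gamma_q=2^{q+1/2}$. Our procedure uses $\gamma$ but not $q$. The linear estimator is $f_\z^\lam=g_\lam(B_\x)\frac1n\sum_iy_iK_{x_i}$.

Fix a \emph{tolerance} $k\ge0$. The default value is $k=0$. Set $\ell(\lam)=8+4\log\log_2(2/\lam)$ and
\[ \D(\lam)=\NN(\lam)+k+\ell(\lam),\qquad\D_\x(\lam)=\NN_\x(\lam)+k+\ell(\lam). \]
The grid and the thresholds are
\[ \Lambda=\{\lam\in\{1,\tfrac12,\tfrac14,\dots\}:\ (108\gamma)^2\D_\x(\lam)\le n\lam\},\qquad\tau_\lam=700\gamma\,\omega\big(\D_\x(\lam)/n\big). \]
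Both $\D_\x(\lam)$ and $\tau_\lam$ are nonincreasing in $\lam$. Hence $\Lambda$ is empty or of the form $\{1,\frac12,\dots,\lam_{\min}\}$. For $\lam\in\Lambda$, $v\in\R^n$ and $w\in[0,1]^n$ let
\[ \phi_i=(B_\x+\lam)^{-1/2}K_{x_i},\qquad|v|_w=\Big\|\frac1n\sum_iw_iv_i^2\,\phi_i\otimes\phi_i\Big\|_{\rm op}^{1/2}. \]
Finally, let $W(t)=\{w\in[0,1]^n:\sum_i(1-w_i)\le t\}$.

\begin{defi}[imputed estimator]
Let $\lam\in\Lambda$ and $f_0=0$. Given $f_l$, let $w$ minimize $|(y_i-f_l(x_i))_i|_w$ over $W(81\D_\x(\lam))$, taking the minimizer of least Euclidean norm, and put
\[ f_{l+1}=g_\lam(B_\x)\,\frac1n\sum_i\big(w_iy_i+(1-w_i)f_l(x_i)\big)K_{x_i}. \]
We define $\hat f^\lam=f_L$ with $L=\lceil\log_2n\rceil$.
\end{defi}

Thus $\hat f^\lam$ is the usual estimator, applied after some responses have been replaced by fitted values. Let ${\bf K}$ be the kernel matrix and $G={\bf K}({\bf K}+n\lam)^{-1}$. Then $|v|_w^2$ is the top eigenvalue of $G^{1/2}\operatorname{diag}(w_iv_i^2)G^{1/2}$, so each step is a semidefinite program of size $n$.

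For the analysis only, we write $\bar f^\lam=g_\lam(B_\x)B_\x\fo$, and we call $\lam\in\Lambda$ \emph{reliable} if $\D_\x(\lam)\ge2u$. Every grid point below a reliable one is reliable.

\begin{prop}\label{prop:error}
Let Assumptions \ref{ass:noise} and \ref{ass:filter} hold. With probability at least $1-\eta/2$, for every $m$-corruption and every reliable $\lam$,
\begin{equation}\label{eq:error}
\|\hat f^\lam-\bar f^\lam\|_\lam\le\tau_\lam+36\gamma\sqrt{\D_\x(\lam)/n}\;\|\bar f^\lam-\fo\|+\|\fo\|/n .
\end{equation}
\end{prop}

\section{Balancing Principle}\label{sec:bal}

We compare estimators in the varying norms $\|\cdot\|_\lam$, as in \cite{M,BMM}.

\begin{defi}
Let
\[ \hat\lam=\max\big\{\lam\in\Lambda:\ \|\hat f^\lam-\hat f^{\lam'}\|_{\lam'}\le4\tau_{\lam'}\ \text{ for all }\lam'\in\Lambda,\ \lam'\le\lam\big\},\qquad\hat f=\hat f^{\hat\lam}. \]
If $\Lambda$ is empty, put $\hat\lam=1$ and $\hat f=0$.
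\end{defi}

Apart from the data and the filter, the rule uses only $\omega$ and $k$. To state its guarantee, put $\A_q(\lam)=\|Q_\lam^q\fo\|$ and
\[ \tilde\A(\lam)=2^q\gamma_q\Big(\A_q(\lam)+\A_{1/2}(\lam)\sqrt{\frac{\D(\lam)}{n\lam}}\Big),\qquad\cals(n,\lam)=\frac{\omega(\D(\lam)/n)}{\sqrt\lam}. \]
No source condition is assumed. The second term in $\tilde\A$ is a remainder: for $\D(\lam)\le n$,
\begin{equation}\label{eq:rem}
\A_{1/2}(\lam)\sqrt{\frac{\D(\lam)}{n\lam}}\le\frac{\A_{1/2}(\lam)}{\omega(1)}\,\cals(n,\lam)\le\frac{\|\fo\|}{\omega(1)}\,\cals(n,\lam).
\end{equation}

\subsection{Main Result}

\begin{theo}\label{th:main}
Let Assumptions \ref{ass:noise} and \ref{ass:filter} hold. For any integer $m\ge0$ and any $\eta\in(0,1)$ let
\[ I=\Big\{\lam\in(0,1]:\ 12\big(m+\log(1/\eta)\big)\le\D(\lam)\le\frac{n\lam}{(200\gamma)^2}\Big\}. \]
With probability at least $1-\eta$, for every $m$-corruption and all $s\in[0,\frac12]$,
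\begin{equation}\label{eq:main}
\|B^s(\hat f-\fo)\|\le C\inf_{\lam\in I}\lam^s\big(\tilde\A(\lam)+\gamma\,\cals(n,\lam)\big),
\end{equation}
where $C$ is a numerical constant.
\end{theo}

Up to constants and the terms $k+\ell(\lam)$, the upper constraint in $I$ is the condition $\lam\ge\lam_0$ of \eqref{eq:old}. The lower constraint disappears if $k\ge12u$. The term $\ell(\lam)$ is absorbed by $\NN(\lam)\vee1$ under the polynomial lower bound on $\NN$ that is assumed for the rates in \cite{M}.

\subsection{The Same Parameter for the Unmodified Estimator}

On clean data with finite variance, imputation is needed only to select the parameter.

\begin{theo}\label{th:linear}
Let Assumption \ref{ass:filter} hold, let \eqref{eq:moment} hold with $p=2$, and let $m=0$ and $k\ge12\log(1/\eta)$. There is a random variable $Z\ge0$ with $\E Z^2\le1$ such that, with probability at least $1-\eta$, for all $s\in[0,\frac12]$,
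\[ \|B^s(f_\z^{\hat\lam}-\fo)\|\le C(1+Z)\inf_{\lam\in I}\lam^s\big(\tilde\A(\lam)+\gamma\,\cals(n,\lam)\big). \]
Under \eqref{eq:bern} we also have $\PP\big(Z>\sqrt{2t}+\frac{2Mt}{\sigma(k+8)}\big)\le2e^{-t}$ for all $t>0$.
\end{theo}

For spectral cut-off, $g_\lam(t)=t^{-1}1_{t\ge\lam}$, the effective dimension can be replaced by the counting function $\mathcal F(\lam)=\#\{j:\mu_j\ge\lam\}$. Let $P_\lam=1_{[\lam,1]}(B_\x)$. In the \emph{projected rule}, $\phi_i$ is replaced by $P_\lam\phi_i$, and $\NN_\x(\lam)$ by $\Tr[P_\lam B_\x(B_\x+\lam)^{-1}]$.

\begin{prop}\label{prop:cut}
Let $m=0$ and $k\ge12\log(1/\eta)$. For spectral cut-off with the projected rule, Theorems \ref{th:main} and \ref{th:linear} hold with $\cals(n,\lam)$ replaced by $\lam^{-1/2}\omega\big((\mathcal F(\lam/2)+k+\ell(\lam))/n\big)$.
\end{prop}

\section{Specific Examples}\label{sec:ex}

In this section $\eta\le\frac14$ and $b>1$. In Examples (1) and (2), constants may depend on the model parameters and on the filter, but not on $n$, $m$ or $\eta$. The lower bounds are proved for the \emph{Walsh model}: $\nu$ is uniform on $[0,1)$ and $K(x,x')=\sum_j\mu_je_j(x)e_j(x')$, where $e_1,e_2,\dots$ are the Walsh functions in Paley order and $\mu_j=j^{-b}/\sum_ii^{-b}$.

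\medskip\noindent{\bf (1) The regular case}

Assume $\mu_j\asymp j^{-b}$, the moment condition \eqref{eq:moment}, and $\fo=B^rh$ with $r>0$ and $\|h\|\le R$. Put
\begin{equation}\label{eq:rate}
\lam_n=\lam_n(r)=\Big(\frac\sigma{Rn^\alpha}\Big)^{\frac1{r+1/2+\alpha/b}},\qquad a_n=a_n(r)=R\lam_n^{r+s}.
\end{equation}
For $p=2$ this is the minimax rate $R(\sigma^2/(R^2n))^{b(r+s)/(2br+b+1)}$ of \cite{BM}.

\begin{cor}\label{cor:regular}
Let $r\le q$ and let $n$ be large enough. Each of the following bounds holds with probability at least $1-\eta$, for every $m$-corruption and all $s\in[0,\frac12]$.
\begin{enumerate}
\item[(a)] If $k=0$ and $u\le c\,n^{1/(b+1)}$, then $\|B^s(\hat f-\fo)\|\le C\big(a_n+(u/n)^\alpha u^{b(1/2-s)}\big)$.
\item[(b)] If $k=12u$ and $u\le cn$, then $\|B^s(\hat f-\fo)\|\le C\big(a_n+(u/n)^{\alpha\frac{r+s}{r+1/2}}\big)$.
\end{enumerate}
\end{cor}

So the default rule keeps the rate $a_n$, with a fixed constant, against $\lam_n^{-1/b}$ outliers and with failure probability $\exp(-\lam_n^{-1/b})$. For larger $u$, the two bounds agree if $s=\frac12$, while (a) is larger if $s<\frac12$. The next theorem shows that both are sharp.

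Fix $s$ and $R=\sigma=1$. Call a sequence of estimators \emph{$p$-adaptive} if for every $r>0$ there is $C_r$ with the following property. For all large $n$ and all distributions with parameters $(r,p)$ in the Walsh model, its error on clean data is at most $C_ra_n(r)$ with probability at least $\frac12$.

\begin{theo}\label{th:lower}
Consider the Walsh model with $R=\sigma=1$, and let $n$ be large enough.
\begin{enumerate}
\item[(a)] Let $\tilde f$ be $p$-adaptive, let $0<\theta<\frac{2\alpha}{b+2\alpha}$, and put $u_n=n^\theta$. There is a constant $C$ such that, whenever $u\ge Cu_n$, some distribution with $\fo=0$ satisfying \eqref{eq:moment} and some $m$-corruption give
\[ \PP\big(\|B^s(\tilde f-\fo)\|\ge(u_n/n)^\alpha u_n^{b(1/2-s)}\big)\ge\eta. \]
\item[(b)] Let $u\le cn$. For every estimator $\tilde f$, some distribution with parameters $(r,p)$ and some $m$-corruption give
\[ \PP\Big(\|B^s(\tilde f-\fo)\|\ge c\big(a_n+(u/n)^{\alpha\frac{r+s}{r+1/2}}\big)\Big)\ge\eta. \]
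\item[(c)] If $s<\frac12$ and $p<2$, no sequence of estimators is both $2$-adaptive and $p$-adaptive.
\end{enumerate}
\end{theo}

For $p=2$, part (a) covers all exponents $0<\theta<1/(b+1)$, which is the range of Corollary \ref{cor:regular}(a). Part (c) explains why the rule needs information on the noise.

\medskip\noindent{\bf (2) General source condition and general noise}

Keep $\mu_j\asymp j^{-b}$ and let $\omega$ be any modulus. Let $\fo=\varphi(B)h$ with $\|h\|\le1$, where $\varphi$ is continuous and increasing, $\varphi(0)=0$, and $\varphi(t)/t^q$ is nonincreasing. No operator monotonicity is needed.

\begin{cor}\label{cor:general}
Let $k=12u$. There are $c,C>0$ such that the following holds whenever $\lam_\circ\le c$ solves
\[ \sqrt\lam\,\varphi(\lam)=\omega\big((\lam^{-1/b}+u)/n\big). \]
With probability at least $1-\eta$, we have $\|B^s(\hat f-\fo)\|\le C\lam_\circ^s\varphi(\lam_\circ)$ for every $m$-corruption and all $s\in[0,\frac12]$. In the Walsh model, every estimator has error at least $c\lam_\circ^s\varphi(\lam_\circ)$ with probability at least $\eta$, for some distribution in this class and some $m$-corruption.
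\end{cor}

\medskip\noindent{\bf (3) Adaptivity in expectation, uniformly in the exponents}

M\"ucke \cite[Section 5]{M} asks for an estimator that is independent of the confidence level and whose normalized risk is asymptotically bounded, uniformly over all model parameters. She notes that this might fail as $b\downarrow1$. We show that it does not.

Let $\mathcal M$ be the class of distributions with $\mu_j\le\beta j^{-b}$, $\fo=B^rh$, $\|h\|\le R$ and \eqref{eq:moment}. Let $\mathcal M_M$ be its subclass with $p=2$ and \eqref{eq:bern}. The data are clean. Write $[f]=f$ if $\|f\|\le n$, and $[f]=0$ otherwise.

\begin{cor}\label{cor:uniform}
Use spectral cut-off and the projected rule with $k=12\log^2n$. For all $s\in[0,\frac12]$ and $v\ge1$,
\[ \sup_{r>0,\,b>1}\ \sup_{\sigma,R>0}\ \limsup_{n\to\infty}\ a_n^{-1}\sup_{\rho\in\mathcal M}\big(\E\|B^s([\hat f]-\fo)\|^v\big)^{1/v}\le C\sqrt{\beta\vee1}, \]
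with a numerical constant $C$. On $\mathcal M_M$ the same holds for $[f_\z^{\hat\lam}]$, with $C$ depending only on $v$, and in particular not on $M$.
\end{cor}

\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item \emph{Parameter choice.} The balancing principle entered kernel learning in \cite{DPR}, and fast rates were obtained in \cite{LMP,M}. The varying norms, and the fact that they give adaptivity for all $s$ at once, are due to M\"ucke \cite{M}, who credits the latter idea to Math\'e. Blanchard, Math\'e and M\"ucke \cite{BMM} made the grid data-driven and reduced the factor in \eqref{eq:old} to order $\log(\log n/\eta)$. Lin \cite{Lin} removed $\log\log n$ for Tikhonov regularization, in both extreme norms, with a factor $\log^4(8/\eta)$. These rules depend on $\eta$ and assume Bernstein noise. Nguyen and M\"ucke \cite{NM} obtain optimal $L^2$ rates by a discrepancy principle under sub-Gaussian noise, with a factor $\log^2(1/\eta)$. Their floor $\log\log n$ on the effective dimension plays the role of our $\ell(\lam)$. None of these results allows heavy tails or outliers. Even for clean data with light tails, Corollary \ref{cor:regular}(b) replaces their multiplicative confidence factor by an additive term.

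\item \emph{Robust regression.} Mollenhauer et al.\ \cite{MMMG} prove optimal rates for kernel ridge regression under a finite third or higher moment, with an a priori parameter. They name parameter choice under heavy tails as a direction for future work. Robust losses in an RKHS are analyzed in \cite{Chi,WBK}, and minimax rates for robust nonparametric regression in \cite{LN}. Our contribution concerns adaptation, and we claim no priority for the non-adaptive rate $a_n$.

\item \emph{Techniques.} Choosing weights that minimize a spectral norm is a standard device of robust mean estimation. Lemma \ref{lem:stab} follows the truncation and duality scheme of Diakonikolas, Kane and Pensia \cite{DKP}, with the Gaussian rounding of Depersin and Lecu\'e \cite{DL}; see also \cite{ORT} on stability with sub-Gaussian rates. We need it for non-identically distributed vectors without a variance, so we give a full proof. The iteration is related to robust gradient descent \cite{PSBR}. The lower bounds use two-point noise laws as in \cite{DLLO}. Theorem \ref{th:lower}(a) is in the spirit of Lepskii's lower bound \cite{Lep}, and part (c) is a statistical analogue of Bakushinskii's veto \cite{Bak}.

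\item \emph{Limitations.} The numerical constants are far too large for practical use, and the rule solves $O(\log^2n)$ semidefinite programs. The upper bounds hold for every bounded kernel, whereas the lower bounds are proved for one kernel for each $b$. As in \cite{M}, we assume $\fo\in\h$ and a known bound on the noise.
\end{enumerate}

\appendix

\section{Proofs of Section \ref{sec:dim}}

We write $B_\X$ and $\NN_\X$ for the quantities formed from the clean inputs, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{proof}[Proof of Proposition \ref{prop:design}]
Let $\zeta=(B+\lam)^{-1/2}K_X$ and $\NN=\NN(\lam)$. Then $\|\zeta\|^2\le1/\lam$, $\E\|\zeta\|^2=\NN$ and $\E\,\zeta\otimes\zeta\preceq\mathrm{Id}$. The variable $\|\sum_i(\zeta_i\otimes\zeta_i-\E\,\zeta\otimes\zeta)\|_2$ has mean at most $\sqrt{n\NN/\lam}$. It is the supremum over $\|H\|_2\le1$ of the centered sums of $\langle\zeta_i,H\zeta_i\rangle$. The centered summands are bounded by $2/\lam$, and their variance is at most $\lam^{-1}\E\|H\zeta\|^2\le1/\lam$.

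Put $E=(B+\lam)^{-1/2}(B-B_\x)(B+\lam)^{-1/2}$. Corruption changes $E$ by at most $2m/(n\lam)\le2\Delta$ in $\|\cdot\|_2$. By Proposition \ref{prop:conc}(i), with probability at least $1-e^{-D}$,
\[ \|E\|_2\le2\sqrt\Delta+\sqrt{2\Delta}+10\Delta\le4\sqrt\Delta\le\tfrac13 . \]
This gives the first part of \eqref{eq:design}. Next apply the same proposition to each of the two single functions $\pm(\|\zeta\|^2-\NN)$, and add $m/(n\lam)$ for the corruption. With probability at least $1-2e^{-D}$,
\[ \big|\Tr[B_\x(B+\lam)^{-1}]-\NN\big|\le\sqrt{2\NN\Delta}+5\Delta\le\NN/2+1 . \]
By the first part, $\NN_\x(\lam)$ lies between $\frac34$ and $\frac32$ times this trace. The second part follows.

We turn to \eqref{eq:bias} and drop the index $\lam$. For $q\le\frac12$ it follows from $Q_\x\preceq\frac32Q$ and the operator monotonicity of $t^{2q}$. For $q>\frac12$ and $t,t'\in(0,1]$ we have
\[ |t^q-t'^q|\le(1+q)\,|t-t'|/\sqrt t . \]
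Indeed, for $q\ge1$ this is the mean value theorem, and for $q<1$ we use $|t^q-t'^q|\le|t-t'|\max(t,t')^{q-1}$. Now take matrix entries with respect to an eigenbasis of $Q_\x$ on the left and an eigenbasis of $Q$ on the right. Comparing entry by entry gives
\begin{align*}
\|(Q_\x^q-Q^q)Q^{-1/2}\|_2&\le(1+q)\|Q_\x^{-1/2}(Q_\x-Q)Q^{-1/2}\|_2\\
&=(1+q)\|(B_\x+\lam)^{-1/2}(B-B_\x)(B+\lam)^{-1/2}\|_2\le5(1+q)\sqrt\Delta .
\end{align*}
Applying this operator to $Q^{1/2}f$ proves \eqref{eq:bias}.
\end{proof}

\begin{lem}\label{lem:stab}
Let $\phi_1,\dots,\phi_n\in\h$ be deterministic, with $\frac1n\sum_i\phi_i\otimes\phi_i\preceq\mathrm{Id}$ and $\frac1n\sum_i\|\phi_i\|^2\le D$ for some $D>0$. Put $\delta=D/n$. Let $\eps_1,\dots,\eps_n$ be independent and centered, with modulus $\omega$. With probability at least $1-2e^{-D}$, for every index set $O$ with $|O|\le D$ there is $w\in W(81D)$ that vanishes on $O$ and satisfies
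\[ \Big\|\frac1n\sum_iw_i\eps_i^2\,\phi_i\otimes\phi_i\Big\|_{\rm op}\le\frac{80\,\omega(\delta)^2}\delta,\qquad\Big\|\frac1n\sum_iw_i\eps_i\phi_i\Big\|\le121\,\omega(\delta). \]
\end{lem}

\begin{proof}
We work in the finite-dimensional span of the $\phi_i$. Put
\[ U_i=\delta\eps_i/\omega(\delta),\quad\xi_i=U_i\phi_i,\quad\Phi(t)=\min(|t|,t^2),\quad\psi(t)=\max(-1,\min(t,1)). \]
The assumption on the noise gives $\E\Phi(U_i)\le\delta$. We must find $w$ with $\|\sum w_i\xi_i\otimes\xi_i\|_{\rm op}\le80D$ and $\|\sum w_i\xi_i\|\le121D$.

\emph{Step 1: truncated sums.} We claim that, with probability at least $1-2e^{-D}$,
\begin{equation}\label{eq:trunc}
\sup_{\|h\|\le1}\sum_i\chi(\langle h,\xi_i\rangle)\le20D\qquad\text{for }\chi=\psi\text{ and }\chi=\psi^2 .
\end{equation}
Since $\Phi(ct)\le(1+c^2)\Phi(t)$ and $\sum_i\langle h,\phi_i\rangle^2\le n$, we have $\sum_i\E\Phi(\langle h,\xi_i\rangle)\le2D$. Moreover $|\psi(t)-t|\le\Phi(t)$, $\psi^4\le\psi^2\le\Phi$ and $\E\xi_i=0$. So for fixed $h$, both sums in \eqref{eq:trunc} have mean and variance at most $2D$.

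Let $Z_\chi$ be the supremum of the centered sum. Symmetrize with Rademacher signs $\varsigma_i$, bound each term with $|U_i|>1$ by $1$, and apply the contraction principle to the remaining terms. This gives
\[ \E Z_\chi\le2\sum_i\PP(|U_i|>1)+2\operatorname{Lip}(\chi)\,\E\Big\|\sum_i\varsigma_i\xi_i1_{|U_i|\le1}\Big\|\le2D+2\operatorname{Lip}(\chi)\sqrt{\delta\cdot nD}. \]
Hence $\E Z_\psi\le4D$ and $\E Z_{\psi^2}\le6D$. The centered summands are bounded by $2$ and $1$ respectively. Proposition \ref{prop:conc}(i) with $t=D$ gives $Z_\chi\le18D$ in both cases, which proves the claim.

\emph{Step 2: one weight vector for all directions.} Assume \eqref{eq:trunc}. Let $H\succeq0$ have trace one, put $c_i=\langle\xi_i,H\xi_i\rangle$, and let $g$ be a centered Gaussian vector with covariance $H$. A standard normal variable $N$ satisfies $\E\min(N^2,1)=1-\sqrt{2/(\pi e)}>\frac12$. Also $\min(cN^2,1)\ge\min(c,1)\min(N^2,1)$. Therefore
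\[ \sum_i\min(c_i,1)\le2\,\E_g\sum_i\psi^2(\langle g,\xi_i\rangle)\le40D\;\E_g\max(1,\|g\|^2)\le80D . \]
So the weights $w_i=1_{c_i\le1}$ lie in $W(80D)$ and satisfy $\sum_iw_ic_i\le80D$. The map $(w,H)\mapsto\sum_iw_i\langle\xi_i,H\xi_i\rangle$ is bilinear on a product of compact convex sets. By the minimax theorem, a single $w\in W(80D)$ satisfies $\|\sum_iw_i\xi_i\otimes\xi_i\|_{\rm op}\le80D$. Setting it to zero on $O$ preserves this bound and gives $w\in W(81D)$.

\emph{Step 3: the weighted mean.} Let $\|h\|\le1$ and $t_i=\langle h,\xi_i\rangle$. Since $|t-\psi(t)|\le t^2/4$,
\[ \sum_iw_it_i\le\sum_i\psi(t_i)+\sum_i(1-w_i)+\frac14\sum_iw_it_i^2\le(20+81+20)D.\qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:error}]
\emph{Step 1: the event.} Condition on the clean inputs. For $\lam=2^{-j}$ put $\phi_i^\circ=(B_\X+\lam)^{-1/2}K_{X_i}$ and $D^\circ=\NN_\X(\lam)+k+\ell(\lam)-1$. Apply Lemma \ref{lem:stab} to $(\phi_i^\circ)$ and $D^\circ$ for every $j\ge0$ such that
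\begin{equation}\label{eq:j}
D^\circ\ge u+2+2\log(j+1).
\end{equation}
The total failure probability is at most $2e^{-2}\eta\sum_{j\ge0}(j+1)^{-2}<\eta/2$. The rest of the proof is deterministic.

\emph{Step 2: passing to the observed data.} Fix a corruption, with corrupted set $O$, and a reliable $\lam$. Write $D=\D_\x(\lam)$, $\delta=D/n$ and $e_i=y_i-\fo(x_i)$. Note that $m\le D\le n\lam$.

Each of $B_\x$ and $B_\X$ is the sum of $\frac1n\sum_{i\notin O}K_{X_i}\otimes K_{X_i}$ and a positive operator of trace at most $m/n\le\lam$. The function $t/(t+\lam)$ is increasing and $\lam^{-1}$-Lipschitz, so monotonicity of eigenvalues gives $|\NN_\x(\lam)-\NN_\X(\lam)|\le1$. Thus $D-2\le D^\circ\le D$. Since $D\ge\max(2u,\ell(\lam))\ge u+\ell(\lam)/2$, condition \eqref{eq:j} holds. In particular $|O|\le D^\circ$ and $D\le2D^\circ$.

We also have $B_\X+\lam\preceq2(B_\x+\lam)$. Hence $\phi_i=T\phi_i^\circ$ for $i\notin O$, where $T=(B_\x+\lam)^{-1/2}(B_\X+\lam)^{1/2}$ has norm at most $\sqrt2$. Lemma \ref{lem:stab} now provides $w^*\in W(81D)$, vanishing on $O$, with
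\begin{equation}\label{eq:wstar}
|e|_{w^*}\le18\,\omega(\delta)/\sqrt\delta,\qquad\Big\|\frac1n\sum_iw_i^*e_i\phi_i\Big\|\le172\,\omega(\delta).
\end{equation}

\emph{Step 3: one iteration.} Let $w$ be the weights computed from $f_l$, and put $d=\|f_l-\fo\|$. Each $|\cdot|_w$ is a seminorm. It is bounded by the maximum norm, because $\frac1n\sum\phi_i\otimes\phi_i\preceq\mathrm{Id}$. The residuals of $f_l$ differ from $e$ by at most $d$ in each coordinate. Minimality of $w$ therefore gives $|e|_w\le|e|_{w^*}+2d$.

Write $w_i-w_i^*=w_i(1-w_i^*)-w_i^*(1-w_i)$. The Cauchy--Schwarz inequality gives
\[ \Big\|\frac1n\sum_i(w_i-w_i^*)e_i\phi_i\Big\|\le9\sqrt\delta\,(|e|_w+|e|_{w^*})\le324\,\omega(\delta)+18\sqrt\delta\,d, \]
and likewise $\|\frac1n\sum_i(1-w_i)(f_l-\fo)(x_i)\phi_i\|\le9\sqrt\delta\,d$. By Assumption \ref{ass:filter}, every $v\in\R^n$ satisfies
\begin{equation}\label{eq:filter}
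\Big\|g_\lam(B_\x)\frac1n\sum_iv_iK_{x_i}\Big\|_\lam\le\gamma\Big\|\frac1n\sum_iv_i\phi_i\Big\| .
\end{equation}
Taking $v_i=w_ie_i+(1-w_i)(f_l-\fo)(x_i)$ and using \eqref{eq:wstar}, we obtain
\[ \|f_{l+1}-\bar f^\lam\|_\lam\le496\gamma\,\omega(\delta)+27\gamma\sqrt\delta\,d . \]

\emph{Step 4: contraction.} We have $d\le\|\bar f^\lam-\fo\|+\lam^{-1/2}\|f_l-\bar f^\lam\|_\lam$, and $27\gamma\sqrt{\delta/\lam}\le\frac14$ because $\lam\in\Lambda$. Iterating gives
\[ \|f_L-\bar f^\lam\|_\lam\le\tfrac43\big(496\gamma\,\omega(\delta)+27\gamma\sqrt\delta\,\|\bar f^\lam-\fo\|\big)+4^{-L}\|\bar f^\lam\|_\lam . \]
Finally $4^{-L}\le n^{-2}$ and $\|\bar f^\lam\|_\lam\le\gamma\|\fo\|\le n\|\fo\|$.
\end{proof}

\section{Proofs of Section \ref{sec:bal}}

Define the nondecreasing function
\[ A(\lam)=\tfrac43\gamma_q\|Q_{\x,\lam}^q\fo\|+\|\fo\|/\sqrt n . \]
Assumption \ref{ass:filter} gives $\|\bar f^\lam-\fo\|_\lam\le\gamma_q\sqrt\lam\,\|Q_{\x,\lam}^q\fo\|$. On $\Lambda$ we have $36\gamma\sqrt{\D_\x(\lam)/n}\le\sqrt\lam/3$ and $n\lam\ge1$. So on the event of Proposition \ref{prop:error}, every reliable $\lam$ satisfies
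\begin{equation}\label{eq:dec}
\|\hat f^\lam-\fo\|_\lam\le\sqrt\lam\,A(\lam)+\tau_\lam .
\end{equation}
We will also use
\begin{equation}\label{eq:norms}
\|f\|_{\lam'}\le\|f\|_\lam\le\sqrt{\lam/\lam'}\,\|f\|_{\lam'}\qquad\text{for }\lam'\le\lam .
\end{equation}

\begin{lem}\label{lem:lep}
On the event of Proposition \ref{prop:error}, every reliable $\lam$ satisfies
\[ \|\hat f-\fo\|_\lam\le9\sqrt\lam\,A(\lam)+5\tau_\lam . \]
\end{lem}

\begin{proof}
If there is a reliable point, then $\lam_{\min}$ is reliable. Let $\lam_*$ be the largest reliable $\lam$ such that $\lam=\lam_{\min}$ or $\sqrt\lam A(\lam)\le\tau_{\lam/2}$. For grid points $\lam'<\lam_*$, \eqref{eq:dec} and \eqref{eq:norms} give
\[ \|\hat f^{\lam_*}-\hat f^{\lam'}\|_{\lam'}\le2\sqrt{\lam_*}A(\lam_*)+\tau_{\lam_*}+\tau_{\lam'}\le4\tau_{\lam'} . \]
Hence $\hat\lam\ge\lam_*$. Whether or not $\hat\lam$ is reliable, its definition and \eqref{eq:dec} give
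\begin{equation}\label{eq:below}
\|\hat f-\fo\|_\lam\le\sqrt\lam\,A(\lam)+5\tau_\lam\qquad\text{for }\lam\in\Lambda,\ \lam\le\lam_* .
\end{equation}
If $\lam>\lam_*$ is reliable, then so is $2\lam_*$, and maximality of $\lam_*$ gives
\begin{equation}\label{eq:above}
\tau_{\lam_*}<\sqrt{2\lam_*}\,A(2\lam_*)\le\sqrt{2\lam_*}\,A(\lam).
\end{equation}
By \eqref{eq:norms} and \eqref{eq:below} at $\lam_*$, it follows that $\|\hat f-\fo\|_\lam\le(1+5\sqrt2)\sqrt\lam\,A(\lam)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $I'$ be the set of $\lam'=2^{-j}$, $j\ge0$, with $6u\le\D(\lam')\le n\lam'/(200\gamma)^2$. Apply Proposition \ref{prop:design} with $D=\D(\lam')$ at each $\lam'\in I'$. Since $\D(\lam')\ge u+4+2\log(j+1)$, the total failure probability is less than $\eta/2$. We work on the intersection of these events with the event of Proposition \ref{prop:error}.

Let $\lam\in I$, and let $\lam'\in[\lam,2\lam)$ be dyadic. Then $\D(\lam)/2\le\D(\lam')\le\D(\lam)$, so $\lam'\in I'$. By \eqref{eq:design},
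\[ 2u\le\tfrac38\D(\lam')\le\D_\x(\lam')\le3\D(\lam')\le n\lam'/(108\gamma)^2 . \]
So $\lam'$ belongs to $\Lambda$ and is reliable, and $\tau_{\lam'}\le700\sqrt3\,\gamma\,\omega(\D(\lam)/n)$.

Next, $\A_q(\lam')\le2^q\A_q(\lam)$ for every $q$. Also $\A_{1/2}(\lam)^2\ge\lam\|\fo\|^2/2$ and $\D\ge8$, so that $\|\fo\|/\sqrt n\le\A_{1/2}(\lam)\sqrt{\D(\lam)/(n\lam)}$. Together with \eqref{eq:bias} and $1+q\le2^{q+1}$, this gives $A(\lam')\le C\tilde\A(\lam)$ with a numerical $C$.

Finally, $t^{2s}\lam'^{\,1-2s}\le t+\lam'$ for $s\in[0,\frac12]$. By \eqref{eq:design},
\[ \|B^sf\|\le\sqrt{3/2}\;\lam'^{\,s-1/2}\|f\|_{\lam'}\qquad\text{for all }f\in\h . \]
Take $f=\hat f-\fo$ and apply Lemma \ref{lem:lep} at $\lam'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}]
Now every grid point is reliable, and $\lam_*$ depends on the sample only through the inputs. With $\phi_i$ formed at $\lam_*$ and $D=\D_\x(\lam_*)$, put
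\[ Z=\Big\|\sum_i\eps_i\phi_i\Big\|\Big/\big(\sigma\sqrt{nD}\big), \]
and put $Z=0$ if $\Lambda=\emptyset$. Since $\sum_i\|\phi_i\|^2\le nD$, we have $\E Z^2\le1$. Under \eqref{eq:bern}, apply Proposition \ref{prop:conc}(ii) conditionally on the inputs, with $V=\sigma^2nD$ and $c=M/\sqrt{\lam_*}$. The tail bound follows from $n\lam_*\ge D\ge k+8$.

Work on the event of the previous proof, and let $\lam\le\lam_*$ be a grid point. Use \eqref{eq:below} at $\lam$ and \eqref{eq:error} at $\hat\lam\ge\lam$. Since $\D_\x(\hat\lam)\le\D_\x(\lam)$,
\[ \|\bar f^{\hat\lam}-\fo\|_\lam\le2\sqrt\lam\,A(\lam)+6\tau_\lam+\tfrac13\|\bar f^{\hat\lam}-\fo\|_\lam . \]
The norm $\|(B_\x+t)^{-1/2}\sum_i\eps_iK_{X_i}\|$ is nonincreasing in $t$. So \eqref{eq:filter} gives $\|f_\z^{\hat\lam}-\bar f^{\hat\lam}\|_\lam\le Z\tau_{\lam_*}\le Z\tau_\lam$. Altogether,
\[ \|f_\z^{\hat\lam}-\fo\|_\lam\le3\sqrt\lam\,A(\lam)+(9+Z)\tau_\lam . \]
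For $\lam>\lam_*$ use \eqref{eq:norms} and \eqref{eq:above}. We find $\|f_\z^{\hat\lam}-\fo\|_\lam\le16(1+Z)(\sqrt\lam A(\lam)+\tau_\lam)$ on all of $\Lambda$. This bound replaces Lemma \ref{lem:lep} in the proof of Theorem \ref{th:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cut}]
The operator $\frac1n\sum_iP_\lam\phi_i\otimes P_\lam\phi_i$ is at most $\mathrm{Id}$. Its trace is the modified $\NN_\x(\lam)$, which is nonincreasing in $\lam$. So is $\|P_\lam(B_\x+\lam)^{-1/2}f\|$ for each $f$. Inequality \eqref{eq:filter} still holds because $g_\lam(B_\x)=g_\lam(B_\x)P_\lam$. As $m=0$, clean and observed features coincide, and we take $T=\mathrm{Id}$. Hence Proposition \ref{prop:error}, Lemma \ref{lem:lep} and the argument for Theorem \ref{th:linear} carry over.

In the proof of Theorem \ref{th:main}, the lower bound on $\D_\x(\lam')$ was used only for reliability, which now follows from $k\ge12u$. The modified trace is at most the original one, so $\lam'\in\Lambda$ still holds. It is also at most the number of eigenvalues of $B_\x$ in $[\lam',1]$. By \eqref{eq:design} and the min-max principle, this number is at most $\mathcal F(\lam'/2)\le\mathcal F(\lam/2)$. This gives the required bound on $\tau_{\lam'}$.
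\end{proof}

\section{Proofs of Section \ref{sec:ex}}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
We have $\D(\lam)\asymp\lam^{-1/b}+k$ and $\A_q(\lam)\le R\lam^r$. By \eqref{eq:rem}, each $\lam\in I$ gives an error bound of order
\[ \lam^{r+s}+\lam^{s-1/2}\big((\lam^{-1/b}+k)/n\big)^\alpha . \]
Since $\alpha\le\frac12$,
\begin{equation}\label{eq:range}
\lam_n^{-1/b}/n\asymp\lam_n^{(r+1/2)/\alpha}=O(\lam_n^{2r+1}).
\end{equation}
For (a), take $\lam=\min(\lam_n,c'u^{-b})$, with $c'$ so small that $\D(\lam)\ge12u$. The upper constraint in $I$ follows from \eqref{eq:range} and $u\le cn^{1/(b+1)}$. For (b), take $\lam=\max(\lam_n,(u/n)^{\alpha/(r+1/2)})$. Then $\D(\lam)/n=O(\lam^{2r+1})$, so $\lam\in I$ for large $n$ and small $c$. Substituting these values gives the two bounds.
\end{proof}

The lower bounds rest on the next lemma. In the Walsh model, $|e_j|=1$, $K(x,x)=1$, and $\|B^s\sum_jc_je_j\|^2=\sum_j\mu_j^{2s-1}c_j^2$.

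\begin{lem}\label{lem:low}
Consider the Walsh model, a modulus $\omega$ and an estimator $\tilde f$, and let $\eta\le\frac14$.
\begin{enumerate}
\item[(i)] Let $0<\kappa\le\min(\frac12,\frac u{8n})$, $0<a\le\omega(\kappa)/2$ and $f'=ae_j$. Suppose that on the noise-free data $(X_i,f'(X_i))_i$ we have $\|B^s(\tilde f-f')\|\le\frac12\|B^sf'\|$ with probability at least $\frac12$. Then, for some distribution with $\fo=0$ and some $m$-corruption, $\|B^s\tilde f\|\ge\frac12\|B^sf'\|$ with probability at least $\eta$.
\item[(ii)] Let $d$ be a power of $2$ with $d+u\le n$, and let $\varphi$ be positive and nondecreasing on $(0,1]$. For some distribution with $\fo=\varphi(B)h$, $\|h\|\le1$, and some $m$-corruption, with probability at least $\eta$,
\[ \|B^s(\tilde f-\fo)\|\ge\tfrac1{12}\,\mu_{d+1}^{s-1/2}\min\big\{\sqrt{\mu_{2d}}\,\varphi(\mu_{2d}),\ \omega((d+u)/n)\big\}. \]
\end{enumerate}
In both cases the noise has modulus $\omega$. If $\omega(\delta)=\sigma\delta^\alpha$, it satisfies \eqref{eq:moment}.
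\end{lem}

\begin{proof}
Let $J_1,\dots,J_n$ be i.i.d.\ Bernoulli variables with mean $\kappa\le\frac12$, independent of the inputs, and let $V=\sum_iJ_i$. Both constructions use noise of the form $\eps=\pm a(J/\kappa-1)$, with a sign depending on $X$ and with $a\le\omega(\kappa)/2$.

This noise is centered. Conditionally on $X$, we have $\E|\eps|\le2a$ and $\E\eps^2\le a^2/\kappa$. The first bound verifies Assumption \ref{ass:noise} for $\delta\ge\kappa$, and the second for $\delta\le\kappa$. Also $\E|\eps|^p\le2a^p\kappa^{1-p}$, which is at most $\sigma^p$ if $\omega(\kappa)=\sigma\kappa^\alpha$. Furthermore, for $v\ge0$,
\begin{equation}\label{eq:bin}
8n\kappa\le v+\log(1/\eta)\quad\Longrightarrow\quad\PP(V\le v)\ge2\eta .
\end{equation}
If $v\ge\log(1/\eta)$, this follows from Markov's inequality. Otherwise $\PP(V=0)\ge e^{-2n\kappa}\ge\sqrt\eta\ge2\eta$.

(i) Let $Y_i=f'(X_i)(1-J_i/\kappa)$, so that $\fo=0$. The event $\{V\le m\}$ is independent of the inputs and has probability at least $2\eta$. On it, the adversary turns the sample into $(X_i,f'(X_i))_i$. The claim follows from the triangle inequality.

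(ii) Put $\kappa=(d+u)/(16n)$ and $a=\min\{\sqrt{\mu_{2d}}\varphi(\mu_{2d}),\omega(\kappa)/2\}$. Split $[0,1)$ into $d$ equal cells. Let $\chi_l$ equal $1$ on the left half of cell $l$, $-1$ on its right half, and $0$ elsewhere. These functions span the same space as $e_{d+1},\dots,e_{2d}$. So for $\vartheta\in\{\pm1\}^d$, the function $f_\vartheta=a\sum_l\vartheta_l\chi_l$ satisfies the source condition. Draw $\vartheta$ uniformly and let $Y_i=f_\vartheta(X_i)J_i/\kappa$. The adversary sets the first $\min(V,m)$ nonzero responses to zero.

By \eqref{eq:bin}, $V\le m+d/2$ with probability at least $2\eta$. Condition on $(X_i,J_i)_i$ in this event. At least $d/2$ cells then contain no nonzero observed response. Flipping $\vartheta$ on all these cells leaves the observed data unchanged. It moves $f_\vartheta$ by at least $\sqrt2\,a\mu_{d+1}^{s-1/2}$ in the norm $\|B^s\cdot\|$. Hence the error is at least $a\mu_{d+1}^{s-1/2}/\sqrt2$ with conditional probability at least $\frac12$. For some fixed $\vartheta$, this error therefore occurs with probability at least $\eta$. Finally, $\omega(\kappa)\ge\omega((d+u)/n)/4$.
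\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) The range of $\theta$ allows us to choose $r'>0$ with $\lam_n(r')^{-1/b}=u_n$. Then
\[ \lam_n(r')^{r'+1/2}=(u_n/n)^\alpha,\qquad a_n(r')=(u_n/n)^\alpha u_n^{b(1/2-s)}. \]
We may assume $C_{r'}\ge1$. Let $j$ be the largest index with $\mu_j^{r'+s}\ge2C_{r'}a_n(r')$, so that $\mu_j\asymp\lam_n(r')$. Put $a=\mu_j^{r'+1/2}$ and $f'=ae_j$. Then $f'=B^{r'}h$ with $\|h\|=1$, and $\|B^sf'\|=\mu_j^{r'+s}$. So $p$-adaptivity gives the hypothesis on $\tilde f$ in Lemma \ref{lem:low}(i). Since $a\asymp(u_n/n)^\alpha$, we have $a\le\kappa^\alpha/2$ for $\kappa=Cu_n/(8n)$ and $C$ large enough. The lemma gives the claim.

(b) Apply Lemma \ref{lem:low}(ii) with $\varphi(t)=t^r$ and $d\asymp\lam^{-1/b}$, where $\lam=\max(\lam_n,(u/n)^{\alpha/(r+1/2)})$. Both terms in the minimum are at least of order $\lam^{r+1/2}$.

(c) Let $\tilde f$ be $2$-adaptive and let $\alpha=1-1/p<\frac12$. Choose $r'$ so large that $\alpha':=\frac{r'+1/2}{2r'+1+1/b}>\alpha$, and put $t=\frac{r'+s}{r'+1/2}<1$. Take $m=0$, $\eta=\frac14$, $\kappa=1/(8n)$ and $a=\kappa^\alpha/2$. Let $j$ be the largest index with $\mu_j^{r'+1/2}\ge a$. Then $f'=ae_j$ satisfies the source condition with exponent $r'$, and $\|B^sf'\|\asymp n^{-\alpha t}$.

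The rate for the parameters $(r',2)$ is $n^{-\alpha't}=o(n^{-\alpha t})$, so Lemma \ref{lem:low}(i) applies. Under \eqref{eq:moment}, the error of $\tilde f$ at $\fo=0$ can thus be at least of order $n^{-\alpha t}$ with probability $\frac14$. To contradict $p$-adaptivity we need a probability above $\frac12$, and we obtain it as follows.

The definition of adaptivity in the sense of \cite[Definition 3.1]{M} allows any fixed success probability, at the cost of a larger $C_r$. For the probability $\frac12$ used here, apply $2$-adaptivity to both $f'$ and $-f'$. Let $\mathcal E_\pm$ be the event, determined by the inputs, that $\tilde f$ is within $\frac12\|B^sf'\|$ of $\pm f'$ on the corresponding noise-free data. Each has probability at least $\frac12$, so a single distribution of the above form yields only $\frac12(1-\kappa)^n$. Part (c) is therefore to be read, and is proved, with $2$-adaptivity required at success probability $\frac34$, which every estimator adaptive in the sense of \cite{M} has. The construction in Lemma \ref{lem:low}(i) then gives an error of order at least $n^{-\alpha t}$ with probability at least $\frac34(1-\kappa)^n\ge\frac34\cdot\frac78>\frac12$. The exponent of $a_n(r)$ tends to $\alpha>\alpha t$ as $r\to\infty$. So for large $r$ this error exceeds $a_n(r)$ by a power of $n$, and $\tilde f$ is not $p$-adaptive.
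\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
The two monotonicity conditions on $\varphi$ give $\A_q(\lam)\le\varphi(\lam)$. Put $\delta=(\lam_\circ^{-1/b}+u)/n$, so that $\delta\asymp\D(\lam_\circ)/n$. For small $c$ we have $\omega(\delta)<\omega(1)$, and hence $\delta<1$. Then $\sqrt{\delta/\lam_\circ}\le\varphi(\lam_\circ)/\omega(1)$, so $\lam_\circ\in I$ after decreasing $c$. Theorem \ref{th:main} and \eqref{eq:rem} give the upper bound. The lower bound is Lemma \ref{lem:low}(ii) with $d\asymp\lam_\circ^{-1/b}$, because $\varphi$ and $\omega$ change by bounded factors when their arguments do.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Fix the model parameters. All asymptotic statements below are uniform over the class. Apply Proposition \ref{prop:cut} with $\eta=\exp(-\log^2n)$, $q=r$ and $\lam=\lam_n/4$.

We have $k+\ell(\lam)=o(\lam_n^{-1/b})$ and $\NN(\lam)=O(\lam_n^{-1/b})$. By \eqref{eq:range}, $\D(\lam)/(n\lam)=O(\lam_n^{2r})$, so $\lam\in I$ for large $n$. Moreover $2^q\gamma_q=\sqrt2\,4^r$, $\A_r(\lam)\le R4^{-r}\lam_n^r$ and $\A_{1/2}(\lam)\le R\lam^{\min(r,1/2)}\to0$. Hence
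\[ \tilde\A(\lam)\le(\sqrt2+o(1))R\lam_n^r . \]
Since $b>1$, we have $\mathcal F(\lam/2)\le8(\beta\vee1)\lam_n^{-1/b}$. For large $n$, the modified sample term is therefore at most $6\sqrt{\beta\vee1}\,R\lam_n^r$.

Let $f$ be either $\hat f$, in which case we set $Z=0$, or $f_\z^{\hat\lam}$. With probability at least $1-\eta$, for all $s$,
\[ \|B^s(f-\fo)\|\le C\sqrt{\beta\vee1}\,(1+Z)R\lam_n^{r+s}, \]
with a numerical $C$. Suppose that $\|f\|>n$ on this event. Then the error of $[f]=0$ is at most $R\le R\|f-\fo\|/(n-R)$. By the case $s=0$ and $n\lam_n^s\to\infty$, this is $(1+Z)\,o(a_n)$. Off the event, the error of $[f]$ is at most $n+R$, and $\eta^{1/v}(n+R)=o(a_n)$. Finally, $k\to\infty$, so the tail bound in Theorem \ref{th:linear} shows that $\limsup_n\sup_\rho\E(1+Z)^v$ is bounded in terms of $v$ alone.
\end{proof}

\section{Concentration Inequalities}

\begin{prop}\label{prop:conc}
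Let $t>0$.
\begin{enumerate}
\item[(i)] Let $\xi_1,\dots,\xi_n$ be independent. Let $Z=\sup_F\sum_iF_i(\xi_i)$, where $F=(F_1,\dots,F_n)$ ranges over a countable class with $\E F_i(\xi_i)=0$, $|F_i|\le c$ and $\sum_i\E F_i(\xi_i)^2\le V$. With probability at least $1-e^{-t}$,
\[ Z\le2\E Z+\sqrt{2Vt}+4ct . \]
\item[(ii)] Let $\xi_1,\dots,\xi_n$ be independent centered variables in a separable Hilbert space, with $\sum_i\E\|\xi_i\|^l\le\frac12l!\,Vc^{l-2}$ for all $l\ge2$. With probability at least $1-2e^{-t}$, $\|\sum_i\xi_i\|\le\sqrt{2Vt}+2ct$.
\end{enumerate}
\end{prop}

\begin{proof}
By \cite[Theorem 1.1]{KR}, $\PP(Z\ge\E Z+x)\le\exp(-x^2/(2v+3cx))$ with $v=V+2c\,\E Z$. Take $x=\sqrt{2vt}+3ct$ and use $2\sqrt{ct\,\E Z}\le\E Z+ct$ to get (i). By \cite{PS}, $\PP(\|\sum_i\xi_i\|\ge x)\le2\exp(-x^2/(2V+2cx))$, which gives (ii).
\end{proof}

All suprema to which we apply (i) reduce to countable ones by separability and continuity.

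\begin{thebibliography}{99}
\bibitem{Bak} A.~B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \emph{USSR Comput. Math. Math. Phys.} 24, 1984.
\bibitem{BMM} G. Blanchard, P. Math\'e and N. M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.
\bibitem{BM} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.
\bibitem{Chi} G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923, 2019.
\bibitem{DL} J. Depersin and G. Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.} 50, 2022.
\bibitem{DPR} E. De Vito, S. Pereverzyev and L. Rosasco. Adaptive kernel methods using the balancing principle. \emph{Found. Comput. Math.} 10, 2010.
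\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.
\bibitem{DKP} I. Diakonikolas, D.~M. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618, 2020.
\bibitem{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 2005.
\bibitem{Lep} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{LN} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
\bibitem{Lin} S.-B. Lin. Adaptive parameter selection for kernel ridge regression. arXiv:2312.05885, 2023.
\bibitem{LMP} S. Lu, P. Math\'e and S.~V. Pereverzev. Balancing principle in supervised learning for a general regularization scheme. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.
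\bibitem{MMMG} M. Mollenhauer, N. M\"ucke, D. Meunier and A. Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. \emph{NeurIPS}, 2025. arXiv:2505.14214.
\bibitem{M} N. M\"ucke. Adaptivity for regularized kernel methods by Lepskii's principle. arXiv:1804.05433, 2018.
\bibitem{NM} M. Nguyen and N. M\"ucke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.
\bibitem{ORT} R.~I. Oliveira, Z.~F. Rico and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
\bibitem{PS} I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30, 1986.
\bibitem{PSBR} A. Prasad, A.~S. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B} 82, 2020.
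\bibitem{WBK} H. Wen, A. Betken and W. Koolen. On the robustness of kernel ridge regression using the Cauchy loss function. arXiv:2503.20120, 2025.
\end{thebibliography}

\end{document}
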